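# How Fine-Tuning Can Be Meta-Learned Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for fine-tuning-based meta-learning usually assume an oracle that finds the best initialization. We determine the cost of removing this oracle when fine-tuning is linearized and predictors are linear in $d$ input features. We allow any fine-tuning set assembled from sign-invariant norms, unitarily invariant matrix norms and symmetric linear programs. This includes full, sparse and low-rank fine-tuning.

For every $r$, a single convex program of dimension $d^{O(r)}$ competes with all such sets of size $P$ and all initializations at once. It uses $\tilde O(rP^{1/r})$ times as many samples per task as the oracle bound, and needs neither realizability nor task diversity. This tradeoff is optimal for statistical query algorithms, up to constants in the exponents. A second algorithm runs in fixed polynomial time and, up to logarithms, at most squares the target sample complexity. In contrast, frozen representations of *any* width can require exponentially more target samples.

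## 1 Introduction

A meta-learner uses a collection of source tasks to prepare for a new task on which data is scarce. A common form of preparation is an initialization from which the new task can be learned by fine-tuning (Finn et al., 2017). The update is usually restricted in some way. It may be small in Euclidean norm, sparse, or of low rank (Hu et al., 2022). Together, the initialization and the restriction determine which tasks are easy.

Chua, Lei and Lee (2021) gave a statistical theory of this process. Their method, AdaptRep, searches for an initialization from which every source task can be fitted within a given fine-tuning set. They bound its risk by Rademacher complexities, and they separate it from FrozenRep, which learns one low-dimensional representation for all tasks. Like Du et al. (2021) and Tripuraneni et al. (2020), they assume an oracle for source training.

This assumption is substantial even for linear predictors. With sparse fine-tuning, the oracle performs worst-case dictionary learning. With low-rank fine-tuning, it discovers a hidden matrix structure among the tasks. We ask how much of its statistical benefit an efficient learner can obtain. The answer is almost all of it, and the learner need not even know the fine-tuning set. The remaining loss cannot be avoided by statistical query methods.

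The paper is organized as follows.

- In Section 2, we define *composite* fine-tuning sets. If such a set has size $P$ and the predictors it reaches have Gaussian width $W$, the oracle's estimation error is $O(W/\sqrt{n_{\mathrm T}})$.

- In Section 3, we give a convex version of AdaptRep. At level $r$, its excess risk over the best such set and initialization is
$$\tilde O\!\left(\sqrt r\,P^{1/(2r)}\left(\frac W{\sqrt{n_{\mathrm S}}}+\frac W{\sqrt{n_{\mathrm T}}}\right)+\frac{d^r}{\sqrt T}\right).$$
Both the source tasks and the target task may be few-shot.

- In Section 4, we give a greedy method for data-rich source tasks. It runs in fixed polynomial time and has excess risk $\tilde O(W/n_{\mathrm T}^{1/4})$.

- In Section 5, we apply the results to particular fine-tuning sets.

- In Section 6, we show that statistical query meta-learners need cost $d^{\Omega(r)}$ to bring the sample overhead below $P^{c/r}$, for a constant $c>0$. We also extend the separation from FrozenRep to every width.

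### 1.1 Related Work

Learning a *quadratic* regularizer from tasks is a convex problem (Argyriou et al., 2008), with efficient online guarantees (Denevi et al., 2018; Bullins et al., 2019). Our outer loop follows these works, and our level $r=1$ is of this type. For sparse adaptation, Maurer et al. (2013) prove transfer bounds for the minimizer of a nonconvex objective.

The closest algorithms beyond the quadratic case treat particular structures. Hazan and Ma (2016) use sum-of-squares relaxations for improper dictionary learning, with fully observed vectors decoded in groups. Kong et al. (2020) trade running time against samples per task for separated finite mixtures of regressions. Both obtain tradeoffs of the same shape as ours. Bhaskara and Tai (2019) give greedy approximations for dictionary learning, which Section 4 resembles. Soh and Chandrasekaran (2019) learn linear images of the nuclear-norm ball, with local convergence under a generative model. We know of no earlier global, agnostic guarantee of our kind for that case.

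Block et al. (2025) meta-learn the center of low-rank adaptations when the matrix coordinates are known. Anguita et al. (2026), Boursier and Flammarion (2026) and Declèves et al. (2026) analyze the benefits of pretrained initializations in specific architectures. Bairaktari et al. (2023) prove computational hardness for multitask learning with shared relevant coordinates. Sources for individual proof techniques are given where they are used.

## 2 General Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letter $g$ denotes a standard Gaussian vector. The support function and Gaussian width of a compact set $K$ are
$$h_K(\xi)=\max_{v\in K}\langle v,\xi\rangle,\qquad \mathcal G(K)=\mathbb E\,h_K(g).$$
A polynomial is *SoS* if it is a sum of squares of polynomials. The symbols $\lesssim$, $C$, $C_0$ and $C_1$ involve only universal constants, and $\tilde O$ hides logarithms.

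### 2.2 Problem Setting

A task is a distribution $\mu$ on $\mathbb R^d\times\mathcal Y$. The $T$ source tasks and the target task are drawn independently from an unknown distribution $\rho$. The learner receives a sample $S_t$ of size $n_{\mathrm S}$ from each source task and a sample of size $n_{\mathrm T}$ from the target. For a loss $\ell$, let
$$L_\mu(v)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle v,x\rangle,y),$$
and let $\hat L_S$ be its empirical version. We write $L_{\mathrm T}$ for the population loss of the target task.

Chua et al. work in a regime where fine-tuning is approximately linear, with initializations $\theta_0$ whose predictor is zero. We take the linearized model $x\mapsto\langle\nabla_\theta f_{\theta_0}(x),\Delta\rangle$ as the object of study. If predictors are linear in $x$, then $\nabla_\theta f_{\theta_0}(x)=J^\top x$ for a matrix $J$. We allow every $J$. A fine-tuning set $\mathcal C$ then reaches the predictors $K=J\mathcal C$, and AdaptRep solves
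$$\min_J\ \frac1T\sum_{t=1}^T\ \min_{v\in J\mathcal C}\hat L_{S_t}(v)\tag{1}$$
subject to a bound on the complexity of $J\mathcal C$.

**Definition 1 (Composite sets).** An *atom* is one of the following:

- the unit ball of the nuclear or spectral norm on $a\times b$ matrices, of size $ab$;
- a unit ball that is a linear image of a polytope with $p$ facets, of size $p$.

A *composite set* is built from atoms by any number of the following operations:

1. taking a linear image;
2. intersecting with a linear subspace;
3. forming a weighted product $\{(\lambda_1\Delta_1,\dots,\lambda_m\Delta_m):\Delta_i\in\mathcal C_i,\ \lambda\in\Lambda\}$, where $\Lambda$ is the unit ball of any norm on $\mathbb R^m$ invariant under coordinate sign changes.

Its *size* is the total size of the atoms used, counted with multiplicity.

By the first operation, $J\mathcal C$ is composite of the same size as $\mathcal C$. Our benchmark therefore optimizes over both the fine-tuning set and the initialization:
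$$\mathcal L(K)=\mathbb E_{\mu\sim\rho}\min_{v\in K}L_\mu(v),\qquad \mathrm{OPT}(P,W)=\inf_K\mathcal L(K).$$
The infimum is over composite $K\subset\mathbb R^d$ of size at most $P$ with $\mathcal G(K)\le W$.

## 3 A Convex Version of AdaptRep

### 3.1 Statistical Assumptions

**Assumption 1 (Sub-Gaussian input).** Under every task, $\mathbb E e^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ for all $v$.

**Assumption 2 (Loss).** Each $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz. Under every task, $\mathbb E\,\ell(0,y)^2\le B^2$.

Input distributions may differ across tasks, and the labels are otherwise arbitrary. An oracle that knows the best $K$ has risk $\mathrm{OPT}(P,W)+O(W/\sqrt{n_{\mathrm T}})$, by Lemma 1 below. For standard Gaussian inputs, $\mathcal G(K)/\sqrt{n_{\mathrm T}}$ is exactly the Rademacher complexity of the reachable predictors.

### 3.2 Training Procedure

We replace the sets $J\mathcal C$ in (1) by a family on which the objective is convex. Each member is specified by a polynomial that bounds its support function.

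Fix a level $r\ge1$. Let $H(\xi)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $r$, so that $D=\binom{d+r}{r}$. For $Q\succeq0$, define
$$K_Q=\{v\in\mathbb R^d:\ H(\xi)^\top QH(\xi)-\langle v,\xi\rangle\text{ is SoS}\}.$$
This is a compact convex set containing $0$. Since $h_{K_Q}\le H^\top QH$ and $\mathbb E\,H(g)H(g)^\top=I$,
$$\mathcal G(K_Q)\le\operatorname{tr}Q.\tag{2}$$

**(Source training)** Given $\omega>0$, let
$$F(Q;S)=\min_{v\in K_Q}\hat L_S(v),\qquad \mathcal D=\{Q:\ Q\succeq(\omega/D)I,\ \operatorname{tr}Q\le2\omega\}.$$
Start from $Q_1=(\omega/D)I$. For each $t$, take one subgradient step on $F(\cdot\,;S_t)$ with step size $\eta=\omega^2/(BD\sqrt T)$, and project onto $\mathcal D$. Return $\bar Q=\frac1T\sum_{t\le T}Q_t$.

**(Target training)** Return a minimizer $\hat v$ of the target empirical loss over $K_{\bar Q}$.

We call this procedure ConvexRep. Its inner constraint asks for a matrix $Y\preceq Q$ with $H^\top YH=\langle v,\xi\rangle$. This is a bounded semidefinite constraint, and $Y=0$ is strictly feasible. Each step can therefore be carried out to accuracy $\delta$ in time polynomial in $D$, the sample size and $\log(1/\delta)$. As is customary, we treat such convex programs as solved exactly.

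### 3.3 Performance Bound

Throughout, let $\bar\nu=C_0W\log^{3/2}(2P)$, where $C_0$ is the constant in Proposition 2 below.

**Theorem 1.** *Under Assumptions 1 and 2, ConvexRep at level $r$ with $\omega=3\sqrt r\,P^{1/(2r)}\bar\nu$ satisfies*
$$\mathbb E\,L_{\mathrm T}(\hat v)\le\mathrm{OPT}(P,W)+C\sqrt r\,P^{1/(2r)}\log^{3/2}(2P)\left(\frac W{\sqrt{n_{\mathrm S}}}+\frac W{\sqrt{n_{\mathrm T}}}\right)+\frac{BD}{\sqrt T}.$$

The sample overhead relative to the oracle bound is $O(rP^{1/r}\log^3(2P))$. For any fixed $\alpha>0$, it is $\tilde O(P^\alpha)$ with polynomial time and polynomially many tasks. The learner uses the fine-tuning set only through the number $\omega$. It outputs a convex set of predictors, which need not have the form $J\mathcal C$.

The proof, in Appendix A, has three parts. First, ConvexRep competes with every set in its own family.

**Proposition 1.** *Suppose that $K\subseteq K_Q$ for some $Q\succeq0$ with $\operatorname{tr}Q\le\omega$. Then*
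$$\mathbb E\,L_{\mathrm T}(\hat v)\le\mathcal L(K)+C\omega\,(n_{\mathrm S}^{-1/2}+n_{\mathrm T}^{-1/2})+BD/\sqrt T.$$

Second, every composite set fits inside a set of one standard form. For symmetric $N\times N$ matrices $A=(A_1,\dots,A_d)$, write $A(\xi)=\sum_j\xi_jA_j$ and
$$\mathcal S(A)=\{(\operatorname{tr}A_jZ)_{j\le d}:\ Z\succeq0,\ \operatorname{tr}Z\le1\},\qquad \nu(A)=\Big\|\sum_jA_j^2\Big\|^{1/2}.$$

**Proposition 2.** *Every composite $K\subset\mathbb R^d$ of size $P$ lies in some $\mathcal S(A)$ with $N\le2P$ and $\nu(A)\le C_0\log^{3/2}(2P)\,\mathcal G(K)$.*

The bound does not depend on how deeply the operations are nested. Third, sets of this form have low-degree certificates.

**Proposition 3.** *For every $A$ and $r$, there is $Q\succeq0$ with $\mathcal S(A)\subseteq K_Q$ and $\operatorname{tr}Q\le2\sqrt r\,N^{1/(2r)}\nu(A)$.*

## 4 A Greedy Version of AdaptRep

If the oracle needs only polylogarithmically many samples, even an overhead of $P^\alpha$ is large. We now avoid it in polynomial time, provided the source tasks have more data.

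### 4.1 Training Procedure

Assume that $n_{\mathrm S}\ge\max(d,n_{\mathrm T})$ and that each $\ell(\cdot,y)$ has a $1$-Lipschitz derivative. The logistic and Huber losses qualify.

Call a source sample *regular* if its input matrix satisfies $\|X\|\le C_1\sqrt{n_{\mathrm S}}$, with $C_1$ as in Fact 5. Given a polytope $K$ and a sample $S$, let $z$ minimize $\hat L_S$ over $K$. Set $u(S,K)=-\nabla\hat L_S(z)/C_1$ if $S$ is regular, and $u(S,K)=0$ otherwise.

**(Source training)** Let $n=n_{\mathrm T}$, $R=\bar\nu n^{1/4}$ and $K_0=\{0\}$. For $i=1,\dots,n$, take $M=2Pn$ fresh source samples $S^1,\dots,S^M$ and set
$$K_i=\operatorname{conv}\big(K_{i-1}\cup\{R\,u(S^j,K_{i-1}):j\le M\}\big).$$

**(Target training)** Return a minimizer $\hat v$ of the target empirical loss over $K_n$.

We call this procedure GreedyRep. It uses $T=2Pn_{\mathrm T}^2$ tasks.

### 4.2 Performance Bound

**Theorem 2.** *Under Assumptions 1 and 2 and the conditions above, if $n_{\mathrm T}\ge\bar\nu^4$, then GreedyRep satisfies*
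$$\mathbb E\,L_{\mathrm T}(\hat v)\le\mathrm{OPT}(P,W)+\frac{CW\log^2T}{n_{\mathrm T}^{1/4}}+Be^{-n_{\mathrm S}}.$$

Where the oracle bound asks for $W^2/\epsilon^2$ target samples, GreedyRep uses $\tilde O(W^4/\epsilon^4)$. The proof is in Appendix B. Its main step shows that whenever the oracle's set still improves on the current polytope, the gradient of a new task correlates with the gradient of some sampled source task.

## 5 Case Studies

**Sparse and structured fine-tuning.** Weighted products of $1\times1$ atoms give every sign-invariant norm on $\mathbb R^P$, with size $P$. Vector atoms give Euclidean balls, and hence group-sparse norms. Cartesian products, Minkowski sums and convex hulls are linear images of weighted products. To intersect two sets, restrict their product to the diagonal and project. Sizes add in each case.

**Low-rank adaptation.** An update $UV^\top$ with $\|U\|_F^2+\|V\|_F^2\le2\delta$ has nuclear norm at most $\delta$. Norm-bounded low-rank adaptation of any number of layers therefore lies in a product of nuclear-norm balls. Its size is the number of entries in the adapted matrices.

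**General matrix norms.** Let $\|\cdot\|_\circ$ be a unitarily invariant norm on $a\times b$ matrices, with $a\le b$. Let $\mathcal C_i=\{\Delta:\|\Delta\|\le1,\ \|\Delta\|_*\le i\}$, and let $I_i$ be the diagonal matrix with $i$ leading ones. The unit ball of $\|\cdot\|_\circ$ equals
$$\Big\{\sum_{i\le a}\lambda_i\Delta_i:\ \Delta_i\in\mathcal C_i,\ \Big\|\sum_i|\lambda_i|I_i\Big\|_\circ\le1\Big\}.$$
For one inclusion, take the $\lambda_i$ to be consecutive differences of singular values. The other is Ky Fan's dominance theorem. So the ball is composite of size $2a^2b$.

**Euclidean fine-tuning.** After whitening, and with unit-norm heads, the linear model of Chua et al. has tasks $B^\ast w+\Sigma^{1/2}\delta$. Here $B^\ast$ has $k$ orthonormal columns, $\|w\|\le1$ and $\|\delta\|\le\delta_0$. Each task $v$ satisfies
$$vv^\top\preceq V:=2B^\ast B^{\ast\top}+2\delta_0^2\Sigma.$$
With $\tau=\sqrt{\operatorname{tr}V}$, the quadratic $\tau+\xi^\top V\xi/\tau-\langle v,\xi\rangle$ is nonnegative and hence SoS. Proposition 1 then applies at $r=1$ with $\omega\lesssim\sqrt k+\delta_0\sqrt{\operatorname{tr}\Sigma}$.

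Learning over the ellipsoid defined by $V$ amounts to training a norm-bounded head on frozen features. In this model, then, a wide frozen representation attains the same width bound as fine-tuning. The next section shows that this fails for sparse fine-tuning.

## 6 A Hard Case for Efficient Meta-Learners

Let $x\sim N(0,I_d)$ and $y=\langle v^\ast,x\rangle+N(0,1)$, and use the Huber loss. All our assumptions on inputs and losses hold with $B=\sqrt2$. The residual of a predictor $v$ is Gaussian with variance $1+\|v-v^\ast\|^2$. Its excess risk is therefore $\gtrsim\min(\|v-v^\ast\|^2,4)$.

Fix $r\ge1$ and $m=2^a-1\ge2r+1$. Let $\Gamma\subseteq\mathbb F_2^m$ be the $(2r+1)$-wise independent code of Fact 6. Take $b\ge r$ blocks and set $d=bm$. For a permutation $\pi$ of $[d]$ and signs $s\in\{\pm1\}^d$, define the task distribution $\rho_{\pi,s}$ by
$$v^\ast_i=s_i(-1)^{c_{\pi(i)}}/\sqrt d,\qquad c\text{ uniform on }\Gamma^b.\tag{3}$$

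Give $J$ one column for each pair of a block and a codeword. The column equals $b$ times (3) on that block and is zero elsewhere, so it has norm $\sqrt b$. Every task is an average of $b$ columns. Thus every task lies in $J\mathcal C$ for an $\ell_1$-ball $\mathcal C$, with
$$P\le2b(m+1)^r,\qquad W^2=2b\log(2P).\tag{4}$$

A *statistical query* meta-learner (Kearns, 1998) adaptively chooses $q$ functions $\psi:\mathbb R^d\to[-1,1]$. For each, it receives $\mathbb E_\rho\psi(v^\ast)$ up to error $\tau$. Its *cost* is $q/\tau^2$. Queries about entire source samples, of any size, are a special case. The learner then sees the target sample and may use unlimited computation to output $\hat v$.

**Theorem 3.** *Take $b=m^r$, so that $d=m^{r+1}$, $P\le d^2$ and $W^2\lesssim d^{1-1/(r+1)}\log d$. Let $n_{\mathrm T}\le d/4$. Every statistical query meta-learner of cost at most $\frac1{16}(d/2r)^r$ has excess risk $\Omega(1)$, for some $\rho_{\pi,s}$ and some valid answers.*

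Such a learner has sample overhead $\Omega(P^{1/(2r+2)}/\log d)$. Conversely, ConvexRep can be run with statistical queries at cost $d^{O(r)}$ (Appendix C). The two bounds agree up to constants in the exponents. In particular, take $m$ to be a large fixed power of $r$. For $P=\operatorname{poly}(d)$, the worst-case cost of polylogarithmic overhead is then $d^{\Theta(\log d/\log\log d)}$.

Like noiseless parities, the family (3) is vulnerable to Gaussian elimination, which is not a statistical query method. The proof is unchanged if a random subset containing a small fixed fraction of each task's signs is flipped.

The same construction strengthens the separation of Chua et al. With unlimited source data, a general FrozenRep objective is
$$\phi\mapsto\mathbb E_{v^\ast}\inf_w\Big\{\mathbb E\,(\langle w,\phi(x)\rangle-y)^2+\lambda\|w\|^2\Big\}+\mathrm{pen}(\phi).\tag{5}$$
Here $\lambda\ge0$, the penalty is arbitrary, and $\phi$ ranges over any class of square-integrable representations. They may be nonlinear and of any width.

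**Theorem 4.** *Take $r=b=1$, so that $P\le2(d+1)$ and $W^2\lesssim\log d$. Choose a representation by any rule that depends only on the objective (5), and give it to any target algorithm. If $n_{\mathrm T}\le d/4$, the excess risk is $\Omega(1)$ for some $\rho_{\pi,s}$.*

On this family, GreedyRep reaches any constant excess risk in polynomial time with $\operatorname{polylog}(d)$ target samples.

## 7 Conclusion

For linearized fine-tuning over composite sets, a convex program can replace the source training oracle. The price is a tradeoff between cost $d^{\Theta(r)}$ and sample overhead $P^{\Theta(1/r)}$.

Our upper bounds concern predictors linear in the inputs, and our computational lower bound concerns statistical queries. It remains open whether Proposition 2 extends to every symmetric set with a small semidefinite description.

## A Proof of Theorem 1

### A.1 Source and Target Guarantees

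For a compact set $K$, let $f(K)=\mathbb E_S\min_{v\in K}\hat L_S(v)$, where $S$ is a sample of size $n_{\mathrm S}$ from a fresh task. Exchanging expectation and minimum gives $f(K)\le\mathcal L(K)$.

**Lemma 1.** *For a fixed compact $K$, the target empirical minimizer over $K$ satisfies*
$$\mathbb E\,L_{\mathrm T}(\hat v)\le\mathcal L(K)+\frac{C\mathcal G(K)}{\sqrt{n_{\mathrm T}}}\le f(K)+C\mathcal G(K)\,(n_{\mathrm S}^{-1/2}+n_{\mathrm T}^{-1/2}).$$

*Proof.* Fix a task $\mu$ and a sample size $n$. For independent signs $\varepsilon_i$, the vector $n^{-1/2}\sum_i\varepsilon_ix_i$ satisfies the bound in Assumption 1. Symmetrization, contraction and Fact 1 give
$$\mathbb E\max_{v\in K}\big(L_\mu(v)-\hat L_S(v)\big)\le\frac2n\,\mathbb E\,h_K\Big(\sum_i\varepsilon_ix_i\Big)\le\frac{C\mathcal G(K)}{\sqrt n}.$$
Apply this at the empirical minimizer and average over $\mu$. Taking $n=n_{\mathrm T}$ gives the first inequality, and taking $n=n_{\mathrm S}$ gives the second. ∎

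*Proof of Proposition 1.* The set $\{(Q,v):v\in K_Q\}$ is convex. Hence $F(\cdot\,;S)$ is convex on the positive semidefinite cone. It is also nonincreasing in the semidefinite order. So any subgradient $G$ at a point $Q'\in\mathcal D$ satisfies $G\preceq0$.

Since $K_0=\{0\}$ and $F\ge0$, the subgradient inequality gives
$$\hat L_S(0)=F(0;S)\ge F(Q';S)+\langle-G,Q'\rangle\ge\frac\omega D\operatorname{tr}(-G)\ge\frac\omega D\|G\|_F.\tag{6}$$
Thus $\mathbb E\|G\|_F^2\le(BD/\omega)^2$.

Let $Q^\ast=Q+(\omega/D)I$. Then $Q^\ast\in\mathcal D$, $K\subseteq K_{Q^\ast}$ and $\|Q^\ast-Q_1\|_F\le\omega$. The standard bound for projected stochastic subgradient descent gives
$$\mathbb E f(K_{\bar Q})-f(K_{Q^\ast})\le\frac{\omega^2}{2\eta T}+\frac\eta2\Big(\frac{BD}\omega\Big)^2=\frac{BD}{\sqrt T}.\tag{7}$$
Finally, $f(K_{Q^\ast})\le\mathcal L(K)$, and $\mathcal G(K_{\bar Q})\le2\omega$ by (2). Apply Lemma 1 conditionally on $\bar Q$. ∎

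### A.2 The Geometry of Composite Sets

For symmetric $K$, every $v\in K$ has $\|v\|^2\le\frac\pi2\mathcal G(K)^2$. The Gaussian Poincaré inequality therefore gives
$$\mathbb E\,h_K(g)^2\le4\,\mathcal G(K)^2.\tag{8}$$

*Proof of Proposition 2.* We first treat linear images $K=J\mathcal B$ of atoms, then weighted products. All intersections are handled together at the end.

**Step 1: nuclear atoms.** Write $J\Delta=(\langle X_j,\Delta\rangle)_j$ and set
$$A_j=\begin{pmatrix}0&X_j\\X_j^\top&0\end{pmatrix}.$$
Given a singular value decomposition $\Delta=\sum_i\sigma_ia_ib_i^\top$, let $Z=\frac12\sum_i\sigma_i(a_i,b_i)(a_i,b_i)^\top$. Then $\operatorname{tr}Z=\|\Delta\|_*$ and $\operatorname{tr}A_jZ=\langle X_j,\Delta\rangle$. Hence $K\subseteq\mathcal S(A)$. Since $h_K(\xi)=\|A(\xi)\|$,
$$\nu(A)^2=\|\mathbb E A(g)^2\|\le\mathbb E\,h_K(g)^2\le4\mathcal G(K)^2.$$
The side length of the matrices is $a+b\le2ab$.

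**Step 2: spectral atoms.** Here $h_K(\xi)=\|J^\top\xi\|_*$. We use the argument behind Pietsch factorization. For $v_1,\dots,v_m\in K$, semidefinite duality gives
$$\min\{\operatorname{tr}V:V\succeq v_iv_i^\top\ \forall i\}=\max\Big\{\sum_iv_i^\top Y_iv_i:\ Y_i\succeq0,\ \sum_iY_i=I\Big\}.$$
Given feasible $Y_i$, put $\xi_i=Y_iv_i/(v_i^\top Y_iv_i)^{1/2}$, omitting zero terms. Then $\xi_i\xi_i^\top\preceq Y_i$, so $\sum_ig_i\xi_i$ has covariance at most $I$. By Fact 2 and the convexity of $h_K^2$,
$$\sum_iv_i^\top Y_iv_i=\sum_i\langle v_i,\xi_i\rangle^2\le\sum_ih_K(\xi_i)^2\lesssim\mathbb E\,h_K\Big(\sum_ig_i\xi_i\Big)^2\le\mathbb E\,h_K(g)^2.$$
By compactness, a single $V$ with $\operatorname{tr}V\lesssim\mathcal G(K)^2$ dominates $vv^\top$ for all $v\in K$.

Compress $V$ to the span of $K$. This places $K$ in a linear image of a Euclidean ball of dimension at most $ab$, with width at most $\sqrt{\operatorname{tr}V}$. That ball is a nuclear atom. Step 1 gives $\nu(A)\lesssim\mathcal G(K)$ with side length at most $ab+1$.

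**Step 3: polyhedral atoms.** We use the slack factorization of Yannakakis (1991), in the manner of Fawzi (2021). Let $\beta_1,\dots,\beta_p$ be the facet slacks of the lifting polytope, each scaled to have maximum $1$. Fix a lift of each $v\in K$. Linear programming duality gives measurable $\alpha_i(\xi)\ge0$ with
$$h_K(\xi)-\langle v,\xi\rangle=\sum_i\alpha_i(\xi)\beta_i(v).$$
The identity holds on the whole lifting polytope. Evaluating it where $\beta_i=1$ shows that $\alpha_i\le2h_K$.

Put $u_i=\mathbb E[g\,\alpha_i(g)]$. Integrate the identity against $1$ and against $g$. Since $h_K$ is even,
$$\sum_i\beta_i(v)\,\mathbb E\alpha_i=\mathcal G(K),\qquad v=-\sum_i\beta_i(v)u_i.$$
Let $t=2\sqrt{\log p}$. For a unit vector $e$, we have $\mathbb E(\langle e,g\rangle-t)_+^2\le e^{-t^2/2}=p^{-2}$. By Cauchy–Schwarz and (8),
$$\langle e,u_i\rangle\le t\,\mathbb E\alpha_i+2\,\mathbb E\big[h_K(g)(\langle e,g\rangle-t)_+\big]\le t\,\mathbb E\alpha_i+4\mathcal G(K)/p.$$
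Hence $\sum_i\beta_i(v)\|u_i\|\le\kappa:=(t+4)\mathcal G(K)$. Omitting indices with $u_i=0$, take
$$A_j=\operatorname{diag}_i\big(-\kappa u_{ij}/\|u_i\|\big),\qquad Z=\operatorname{diag}_i\big(\beta_i(v)\|u_i\|/\kappa\big).$$
This gives $K\subseteq\mathcal S(A)$ with $\nu(A)\le\kappa$ and side length at most $p$.

**Step 4: weighted products.** By Steps 1–3, images of atoms satisfy $\nu(A)\le\gamma\,\mathcal G(K)$ for a common $\gamma\lesssim\sqrt{\log(2P)}$. We show that weighted products preserve this same $\gamma$.

An image of a weighted product has the form $K=\{\sum_i\lambda_iv_i:v_i\in K_i,\ \lambda\in\Lambda\}$. By symmetry we may take $\lambda\ge0$. Let $w_i=\mathcal G(K_i)$ and $w=\mathcal G(K)$, and discard indices with $w_i=0$. Since $K\supseteq\sum_i\lambda_iK_i$, we have $\sum_i\lambda_iw_i\le w$.

Suppose that $K_i\subseteq\mathcal S(A^{(i)})$ with $\nu(A^{(i)})\le\gamma w_i$, and let $Z_i$ represent $v_i$. Set
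$$A_j=\bigoplus_i\frac w{w_i}A_j^{(i)},\qquad Z=\bigoplus_i\frac{\lambda_iw_i}wZ_i.$$
Then $\operatorname{tr}Z\le1$, the matrix $Z$ represents $\sum_i\lambda_iv_i$, and $\nu(A)\le\gamma w$. Side lengths add.

**Step 5: intersections.** Linear maps and subspace constraints can be moved outside weighted products. A subspace constraint can also be pulled back through a linear map. So every composite set has the form $K=J(\mathcal B\cap E)$. Here $E$ is a subspace, and $\mathcal B$ is a unit ball of dimension at most $P$, built from the same atoms by weighted products alone.

By Hahn–Banach, there is a measurable choice of $\varphi(\xi)\in J^\top\xi+E^\perp$ with $h_{\mathcal B}(\varphi(\xi))=h_K(\xi)$. Following the classical use of $K$-convexity, take its linear part
$$\tilde J=\mathbb E[g\,\varphi(g)^\top].$$
For $\Delta\in E$, we have $\tilde J\Delta=\mathbb E[g\langle g,J\Delta\rangle]=J\Delta$. Thus $K\subseteq\tilde J\mathcal B$. Fact 3 for the norm $h_{\mathcal B}$, together with (8), gives
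$$\mathcal G(\tilde J\mathcal B)=\mathbb E\,h_{\mathcal B}(\tilde J^\top g)\lesssim\log(2P)\,\mathcal G(K).$$
Apply Step 4 to $\tilde J\mathcal B$. ∎

### A.3 Polynomial Certificates

Approximating norms by polynomials is a classical idea (Barvinok, 2003). Here a trace power suffices.

*Proof of Proposition 3.* Assume $\nu(A)>0$, since otherwise $Q=0$ works. Let $\tau=\sqrt r\,N^{1/(2r)}\nu(A)$ and
$$q(\xi)=\tau+\tau^{1-2r}\operatorname{tr}A(\xi)^{2r}.$$
This polynomial is SoS, so $q=H^\top QH$ for some $Q\succeq0$. By Fact 4, $\operatorname{tr}Q=\mathbb E\,q(g)\le2\tau$.

The univariate polynomial $\tau+\tau^{1-2r}t^{2r}-t$ is nonnegative. It therefore equals $p_1(t)^2+p_2(t)^2$ for real polynomials of degree at most $r$. Let $Z$ represent $v\in\mathcal S(A)$. Since $0\preceq Z\preceq I$,
$$q(\xi)-\langle v,\xi\rangle=\sum_{i=1}^2\big\|p_i(A(\xi))Z^{1/2}\big\|_F^2+\tau(1-\operatorname{tr}Z)+\tau^{1-2r}\big\|A(\xi)^r(I-Z)^{1/2}\big\|_F^2.$$
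The right side is SoS, so $v\in K_Q$. ∎

### A.4 Deducing Theorem 1

Let $K$ be composite, of size at most $P$ and width at most $W$. Propositions 2 and 3 place $K$ in some $K_Q$ with
$$\operatorname{tr}Q\le2\sqrt r\,(2P)^{1/(2r)}\bar\nu\le\omega.$$
Apply Proposition 1 and take the infimum over $K$. ∎

## B Proof of Theorem 2

The next lemma adapts the analysis of the "pretty good measurement" by Barnum and Knill (2002). Boddu et al. (2023) use that measurement in a related way to simulate quantum messages classically.

**Lemma 2.** *Let $(u,Z)$ be a random pair with $\|u\|\le1$, $Z\succeq0$ and $\operatorname{tr}Z\le1$. Let $v=(\operatorname{tr}A_jZ)_j$ and $\nu\ge\nu(A)$. If $u^1,\dots,u^M$ are independent copies of $u$, then*
$$\mathbb E\max_{i\le M}\langle u,u^i\rangle_+\ \ge\ \frac{(\mathbb E\langle u,v\rangle)^2}{2\nu^2}-\sqrt{\frac NM}.$$

*Proof.* Let $V=\mathbb EZ+I/N$, so that $\operatorname{tr}V\le2$. Define
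$$\kappa(Z,Z')=\operatorname{tr}(V^{-1/2}ZV^{-1/2}Z').$$
Since $V\succeq I/N$, we have $0\le\kappa\le N$. Since $V\succeq\mathbb EZ$, an independent copy $(u',Z')$ satisfies $\mathbb E[\kappa(Z,Z')\mid Z]\le1$.

Put $Y_j=\mathbb E[u_jZ]$. Then $\mathbb E\langle u,v\rangle=\sum_j\operatorname{tr}A_jY_j$, and Cauchy–Schwarz gives
$$(\mathbb E\langle u,v\rangle)^2\le\sum_j\|V^{1/4}A_jV^{1/4}\|_F^2\cdot\sum_j\|V^{-1/4}Y_jV^{-1/4}\|_F^2.$$
The first sum is at most $\sum_j\operatorname{tr}(VA_j^2)\le2\nu^2$. The second equals $\mathbb E[\kappa(Z,Z')\langle u,u'\rangle]$.

Extend each $u^i$ to a copy $(u^i,Z^i)$. Let $\bar\kappa=\frac1M\sum_i\kappa(Z,Z^i)$ and $\zeta=\max_i\langle u,u^i\rangle_+\in[0,1]$. Given $Z$, the variable $\bar\kappa$ has mean at most $1$ and variance at most $N/M$. Hence
$$\mathbb E[\kappa(Z,Z')\langle u,u'\rangle]\le\mathbb E[\bar\kappa\zeta]\le\mathbb E\zeta+\mathbb E(\bar\kappa-1)_+\le\mathbb E\zeta+\sqrt{N/M}.\qquad∎$$

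*Proof of Theorem 2.* Fix a composite $K^\ast$ of size at most $P$ and width at most $W$. By Proposition 2, $K^\ast\subseteq\mathcal S(A)$ with $N\le2P$ and $\nu(A)\le\bar\nu$. Put $\epsilon=\bar\nu n^{-1/4}\le1$, so that $\bar\nu^2/R=R/\sqrt n=\epsilon$.

For a regular sample, $\hat L_S$ is $C_1$-Lipschitz and $C_1^2$-smooth. In particular, every $u(S,K)$ has norm at most $1$, and every $K_i$ has radius at most $R$.

Condition on $K_{i-1}$ and draw an independent source sample $S$. Let $z$ and $v$ minimize $\hat L_S$ over $K_{i-1}$ and $K^\ast$ respectively, and let $u=u(S,K_{i-1})$. If $S$ is regular, convexity gives $\hat L_S(z)-\hat L_S(v)\le C_1\langle u,v-z\rangle$. Otherwise the difference is at most $\hat L_S(0)$. By Fact 5 and Cauchy–Schwarz,
$$f(K_{i-1})-f(K^\ast)\le C_1\mathbb E\langle u,v-z\rangle+Be^{-n_{\mathrm S}}.\tag{9}$$

Among $0$ and the $M$ vectors $u(S^j,K_{i-1})$, let $\tilde u$ have the largest inner product with $u$. Apply Lemma 2 and the inequality $Rt^2/(2\bar\nu^2)\ge t-\bar\nu^2/(2R)$. This gives
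$$R\,\mathbb E\langle u,\tilde u\rangle\ge\mathbb E\langle u,v\rangle-2\epsilon.\tag{10}$$

For $\alpha\in[0,1]$, the point $z+\alpha(R\tilde u-z)$ lies in $K_i$. Smoothness gives the Frank–Wolfe inequality
$$\min_{K_i}\hat L_S\le\hat L_S(z)-\alpha C_1\langle u,R\tilde u-z\rangle+2C_1^2\alpha^2R^2.$$
It also holds for irregular samples, since then $u=0$ and $z\in K_i$.

Define $e_i=\mathbb Ef(K_i)-f(K^\ast)-2C_1\epsilon-Be^{-n_{\mathrm S}}$. Combining the last display with (9) and (10),
$$e_i\le(1-\alpha)e_{i-1}+2C_1^2\alpha^2R^2.$$
Take $\alpha=2/(i+1)$. Induction gives $e_n\le8C_1^2R^2/(n+1)\le8C_1^2\epsilon^2$. Therefore
$$\mathbb Ef(K_n)\le\mathcal L(K^\ast)+C\epsilon+Be^{-n_{\mathrm S}}.$$

The polytope $K_n$ has at most $T+1$ vertices, so $\mathcal G(K_n)\le R\sqrt{2\log(T+1)}$. Lemma 1 adds an error of $C\epsilon\sqrt{\log T}$. Since $2P\le T$, the claim follows on taking the infimum over $K^\ast$. ∎

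## C Proofs for Section 6

**Lemma 3.** *If $v^\ast$ is uniform on $\{\pm d^{-1/2}\}^d$, then every estimator based on $n$ target examples satisfies*
$$\mathbb E\min(\|\hat v-v^\ast\|^2,4)\ge1-n/d.$$

*Proof.* Projecting $\hat v$ onto the unit ball makes its squared error at most the displayed minimum. So it suffices to bound the error of the posterior mean.

Let $m_i=\mathbb E[\sqrt d\,v_i^\ast\mid X,y]$. Each label has variance $2$ and the noise has variance $1$, so $I(v^\ast;X,y)\le\frac n2\log2$. Independence of the coordinates and Pinsker's inequality give
$$I(v^\ast;X,y)\ge\sum_iI(v_i^\ast;X,y)\ge\tfrac12\sum_i\mathbb E\,m_i^2.$$
The posterior mean has error $1-\frac1d\sum_i\mathbb E\,m_i^2\ge1-n/d$. ∎

We identify binary words with their supports, and write $\Gamma'$ for the dual of $\Gamma^b$.

**Lemma 4.** *For every nonempty $U\subseteq[d]$ and a uniform permutation $\pi$,*
$$\Pr[\pi(U)\in\Gamma']\le(2r/d)^r.$$

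*Proof.* This is Johnson's counting argument. Let $j=|U|$, and let $a_j$ be the number of words of weight $j$ in $\Gamma'$. The probability is $a_j/\binom dj$. We may assume $a_j>0$. The code $\Gamma'$ has minimum distance at least $2r+2$, so $j>r$.

Suppose first that $j\le d/2$. Two distinct words of weight $j$ cannot share $j-r$ elements. Hence $a_j\binom jr\le\binom d{j-r}$, which gives
$$\frac{a_j}{\binom dj}\le\binom{d-j+r}r^{-1}\le(2r/d)^r.$$

Now suppose that $j>d/2$. Words of $\Gamma'$ have even weight in each block, because $\Gamma$ contains the all-ones word. Since $m$ is odd, they miss a coordinate in every block, so $d-j\ge b\ge r$. The same count then applies to their complements. ∎

*Proof of Theorem 3.* By (4) and $m\ge2r+1$, we have $P\le4m^{2r}\le d^2$. The bound on $W$ also follows from (4).

We use the Fourier method of Blum et al. (1994). Draw $\pi$ and $s$ uniformly, and regard a query $\psi$ as a function on the cube. Then
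$$\mathbb E_{\rho_{\pi,s}}\psi-\hat\psi(\emptyset)=\sum_{U\ne\emptyset}\hat\psi(U)\,\mathbf 1\{\pi(U)\in\Gamma'\}\prod_{i\in U}s_i.$$
By orthogonality in $s$, Parseval's identity and Lemma 4, the mean square of this difference is at most $(2r/d)^r$.

Consider the *null run*, in which every query receives the answer $\hat\psi(\emptyset)$. Its queries are independent of $(\pi,s)$. By Chebyshev's inequality and a union bound, all its answers are valid except with probability
$$q\tau^{-2}(2r/d)^r\le1/16.$$
Let the actual oracle give these answers whenever they are valid.

In the null run, $v^\ast$ is uniform on the cube and independent of source training. By Lemma 3, the expected truncated error is at least $3/4$. This error is bounded by $4$, so in the actual run its expectation is at least $3/4-4/16=1/2$. Some fixed $(\pi,s)$ attains this average, and its excess risk is $\Omega(1)$. ∎

*Running ConvexRep with statistical queries.* By (6), each entry of $\mathbb E[G\mid v^\ast]$ is at most $BD/\omega$ in absolute value. So $D^2$ queries estimate the mean subgradient within $\tau BD^2/\omega$ in Frobenius norm. The set $\mathcal D$ has diameter at most $2\omega$. For $\tau\le1/D$, using these estimates for $T$ steps changes the bound (7) to
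$$O(BD/\sqrt T+\tau BD^2).$$
Any constant accuracy is therefore reached with $T=O(D^2)$ and $1/\tau=O(D^2)$. The cost is $d^{O(r)}$.

*Proof of Theorem 4.* For fixed $\phi$, the infimum in (5) equals the noise variance plus a quadratic form in $v^\ast$. So (5) depends on the task distribution only through $\mathbb E\,v^\ast v^{\ast\top}$. By pairwise independence, this matrix is $I/d$ for every $(\pi,s)$.

The representation is therefore independent of a uniformly random $(\pi,s)$, while $v^\ast$ is uniform on the cube. Apply Lemma 3 and choose a pair $(\pi,s)$ that attains the average. ∎

## D Technical Lemmas

We use the following published results.

**Fact 1** (Talagrand's comparison theorem; Vershynin, 2018, Section 8.6). If $\mathbb E e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb E\,h_K(\xi)\lesssim\mathcal G(K)$ for every compact $K$.

**Fact 2** (Cotype 2 of the nuclear norm; Tomczak-Jaegermann, 1974). For matrices $M_i$ of a common shape, $\sum_i\|M_i\|_*^2\lesssim\mathbb E\|\sum_ig_iM_i\|_*^2$.

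**Fact 3** ($K$-convexity; Pisier, 1989, Chapter 2). Let $\|\cdot\|_\circ$ be any norm on $\mathbb R^p$. For square-integrable $\varphi:\mathbb R^d\to\mathbb R^p$, let $L=\mathbb E[\varphi(g)g^\top]$. Then
$$\mathbb E\|Lg\|_\circ^2\lesssim\log^2(2p)\,\mathbb E\|\varphi(g)\|_\circ^2.$$

**Fact 4** (Matrix Khintchine inequality; Buchholz, 2001). For symmetric $N\times N$ matrices $A_j$,
$$\mathbb E\operatorname{tr}A(g)^{2r}\le(2r-1)!!\operatorname{tr}\Big(\sum_jA_j^2\Big)^r\le Nr^r\nu(A)^{2r}.$$

**Fact 5** (The net argument of Vershynin, 2018, Section 4.4). There is a constant $C_1$ with the following property. If $X$ has $n\ge d$ independent rows satisfying Assumption 1, then $\Pr[\|X\|>C_1\sqrt n]\le e^{-2n}$.

**Fact 6** (Alon, Babai and Itai, 1986). For $m=2^a-1\ge2r+1$, there is a linear code $\Gamma\subseteq\mathbb F_2^m$ with at most $2(m+1)^r$ words, including the all-ones word, whose dual has minimum distance at least $2r+2$. Equivalently, the coordinates of a uniform codeword are $(2r+1)$-wise independent and unbiased.
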